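\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\ran}{{\rm ran}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ind}{{\rm ind}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A topological criterion for strict completeness in bounded-rank quantum-state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An element-probing measurement reveals a fixed pattern of density matrix elements. It is rank-$r$ strictly-complete if it singles out almost every rank-$r$ state among all states. We ask what decides this property when no $(r+1)\times(r+1)$ principal block is fully measured, so that completion by Schur complements cannot begin. We show that the answer can be topological. Label the levels densely by points of a space on which a finite group acts freely, and measure the populations and the coherences between labels that are close to distinct points of one orbit. At fine resolution, this pattern is rank-$r$ strictly-complete if and only if the space has no continuous encoding into $r$-level states that makes the points of every orbit perfectly distinguishable. For antipodal points of the $k$-sphere the condition is exactly $r^2\leq k+1$. Beyond the threshold, some state of rank at most $r$ has the same measurement record as a nearly maximally mixed state.
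\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) needs far fewer measurement outcomes when the state has low rank~\cite{Flammia,Heinosaari}. The saving is most useful when the data exclude every other state, including those of higher rank, since the estimate can then be found by convex optimization. Measurements that achieve this for almost every rank-$r$ state are called rank-$r$ strictly-complete~\cite{BDK,BDK2}. If no exceptional states are allowed, they are characterized by the inertia of the matrices that the measurement cannot detect~\cite{Carmeli}.

Baldwin, Deutsch, and Kalev~\cite{BDK} studied this notion for element-probing POVMs (EP-POVMs), which reveal selected entries of the density matrix, as in Refs.~\cite{Flammia,Goyeneche}. They fill in the missing entries with Schur complements. Once the diagonal is known, the first step of that method requires $r+1$ levels whose mutual coherences are all measured. The recent scheme of Ref.~\cite{Sofi} also works from overlapping, fully measured blocks.

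For real matrices, the corresponding problem belongs to the theory of universal rigidity~\cite{Laurent}. Connelly and Gortler~\cite{CG} showed that a complete bipartite framework in general position is universally rigid exactly when no quadric strictly separates its two sides. That criterion concerns one configuration at a time. Dantas e Moura, Jord\'an, and Silverman~\cite{DJS} found triangle-free graphs that work for all generic configurations on a line, the analog of rank two. They note that characterizing such graphs is open in every dimension.

Here we ask how large a rank an EP-POVM can certify when its fully measured blocks are too small for the Schur complement. We give a necessary and sufficient condition, valid at every rank, for a class of patterns built from group actions. A second state consistent with the data produces a continuous family of $r$-level states, and topology may forbid such a family. Conversely, every such family produces a second state. The simplest patterns in our class are the Borsuk graphs of combinatorics~\cite{Matousek}, for which we obtain the exact threshold.

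The use of the Borsuk--Ulam theorem for graphs follows Lov\'asz~\cite{Lovasz}. It has also been used to bound the dimension of orthogonal representations~\cite{Haviv} and the sign-rank~\cite{Frick}. To our knowledge, the criterion for unique positive completion given here and its converse are new.

Section~\ref{sec:patterns} defines the patterns and states the main theorem. Sections~\ref{sec:suff} and~\ref{sec:nec} prove its two directions, and Sec.~\ref{sec:noise} treats noise. In Sec.~\ref{sec:examples} we evaluate the criterion in examples, and we conclude in Sec.~\ref{sec:conclusions}.

\section{Patterns of measured elements}\label{sec:patterns}
A {\em pattern} is a graph on the levels $1,\ldots,d$. Its measured elements are all the $\rho_{ii}$, together with $\rho_{ij}$ for every edge $ij$. Two states have the same {\em record} if their measured elements agree. To implement a pattern, one can divide its edges into matchings. Each matching gives two bases, made of the vectors $(\ket{i}\pm\ket{j})/\sqrt2$ and $(\ket{i}\pm{\rm i}\ket{j})/\sqrt2$ and the unmatched levels~\cite{Goyeneche,BDK}. The computational basis gives the diagonal.

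We write a state of rank at most $r$ as $\rho=V^\dagger V$, where $V$ is an $r\times d$ matrix with columns $v_i$. ``Almost every'' refers to Lebesgue measure on $V$ before normalization.

\stmt{Definition 1} A pattern is {\em rank-$r$ strictly-complete} if almost every state of rank at most $r$ is the only state with its record. It is {\em rank-$r$ complete} if almost every such state is the only one of rank at most $r$ with its record.
\medskip

Throughout, $X$ is a compact metric space and $\Gamma$ is a finite group of order $m\geq2$ acting on $X$ by isometries. We assume that no $\gamma\neq1$ fixes a point and that the orbit space $X/\Gamma$ is connected. The example to keep in mind is a sphere with the map $x\mapsto-x$.

\stmt{Definition 2} Give the levels labels $x_1,\ldots,x_d\in X$, with repetitions allowed, and fix a resolution $\epsilon>0$. The {\em orbit pattern} joins $i\neq j$ when
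\begin{equation}\label{edge}
\dist(x_i,\gamma x_j)<\epsilon\quad\text{for some }\gamma\neq1 .
\end{equation}
It is {\em $t$-dense} if every open ball of radius $\epsilon/2$ contains the labels of at least $t$ levels.
\medskip

Let $\ell>0$ be the minimum of $\dist(x,\gamma x)$ over $x\in X$ and $\gamma\neq1$. If $3\epsilon\leq\ell$, no $m+1$ levels are pairwise joined. Otherwise, two of their labels would be within $\epsilon$ of the same translate of a third, and Eq.~\eqref{edge} for those two would give $\ell<3\epsilon$. Completion by Schur complements therefore cannot start at any rank $r\geq m$. At these ranks the answer depends on the following object.

\stmt{Definition 3} An {\em $r$-level code} for $X$ is a continuous map $\varrho$ from $X$ to the density matrices on $\C^r$ such that
\begin{equation}
\varrho(x)\varrho(\gamma x)=0\quad\text{for all }x\in X,\ \gamma\neq1 .
\end{equation}

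\stmt{Theorem 1} For each $X$, $\Gamma$, and $r$ there is an $\epsilon_0>0$ with the following property. An $r$-dense orbit pattern with $\epsilon\leq\epsilon_0$ is rank-$r$ strictly-complete if and only if $X$ has no $r$-level code. The ``if'' direction holds for every $\epsilon$.
\medskip

For $r<m$ there is no code, because $m$ orthogonal states do not fit into $\C^r$. For $r\geq m$ each orbit can be encoded separately, and the only possible obstruction is continuity.

\section{Strict completeness: The role of topology}\label{sec:suff}
It is helpful to look first at two sets of levels, $A$ and $B$, with all elements between them measured. Let $\sigma$ have the same record as $\rho$, and put $\Delta=\sigma-\rho$. On $A\cup B$ the matrix $\Delta$ is block diagonal, and each block is traceless. As in Ref.~\cite{BDK}, a nonzero block must then have a negative eigenvalue. Since $\sigma\geq0$, the matrix $V$ cannot annihilate a vector on which $\Delta$ is negative. Two nonzero blocks thus give two independent subspaces of $\C^r$. For $r\geq2$ this is no contradiction, but we can obtain one by moving $A$ and $B$ through the pattern.

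A {\em system of windows} for a pattern consists of continuous functions $\alpha_1,\ldots,\alpha_d:X\to[0,\infty)$ such that the sets $A(x)=\{i:\alpha_i(x)>0\}$ have two properties. Every level belongs to some $A(x)$, and $\rho_{ij}$ is measured whenever $i\in A(x)$ and $j\in A(\gamma x)$ with $\gamma\neq1$. By the triangle inequality, an orbit pattern has the windows
\begin{equation}\label{windows}
\alpha_i(x)=\max\{0,\ \epsilon/2-\dist(x,x_i)\}.
\end{equation}

We need the following lemma, which is proved in the Appendix.

\stmt{Lemma 1} Let $Q(x)$ be a nonzero positive semidefinite $r\times r$ matrix that depends continuously on $x\in X$. Suppose that, for every $x$, the ranges of the $Q(\gamma x)$, $\gamma\in\Gamma$, are linearly independent. Then $X$ has an $r$-level code.

\stmt{Proposition 1} Suppose that a pattern has a system of windows and that $X$ has no $r$-level code. Let $\rho$ be a state of rank at most $r$ whose principal submatrix on every $A(x)$ has the same rank as $\rho$. If a Hermitian matrix $\Delta$ vanishes at all measured positions and
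\begin{equation}\label{cone}
u^\dagger\Delta u\geq0\quad\text{for all }u\in\ker\rho ,
\end{equation}
then $\Delta=0$. In particular, $\rho$ is the only state with its record.

\pf Write $\rho=V^\dagger V$, so that $\ker\rho=\ker V$.

{\em Step 1: $\Delta$ vanishes on $A(x_0)\times A(x_0)$ for some $x_0$.} Suppose not, and let $D_x$ be the diagonal matrix with entries $\alpha_i(x)$. Then $D_x\Delta D_x$ is nonzero and traceless for every $x$. Its negative part $N_x\geq0$ is therefore nonzero, and it depends continuously on $x$. The subspace $L_x=D_x\,\ran N_x$ is nonzero, its vectors are supported on $A(x)$, and $u^\dagger\Delta u<0$ for every nonzero $u\in L_x$.

Take vectors $u_\gamma\in L_{\gamma x}$, not all zero, and put $u=\sum_\gamma u_\gamma$. The elements between different windows of one orbit are measured, so
\begin{equation}
u^\dagger\Delta u=\sum_\gamma u_\gamma^\dagger\Delta u_\gamma<0 .
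\end{equation}
By Eq.~\eqref{cone}, $Vu\neq0$. The subspaces $VL_{\gamma x}$ are thus nonzero and linearly independent. Since $VL_x$ is the range of
\begin{equation}
Q(x)=VD_xN_xD_xV^\dagger ,
\end{equation}
Lemma~1 gives an $r$-level code, contrary to assumption.

{\em Step 2: If $\Delta$ vanishes on one window, then $\Delta=0$.} Let $K\supseteq A(x_0)$ be a maximal set of levels such that $\Delta$ vanishes on $K\times K$. We first prove a form of the Schur complement rule:

\smallskip
\noindent$(*)$ If $A(x)\subseteq K$ and $\rho_{ik}$ is measured for all $i\in A(x)$, then $k\in K$.
\smallskip

By the rank assumption, the $v_i$ with $i\in A(x)$ span all columns of $V$. Thus for each level $l$ there is a vector $u_l=\ket{l}-c_l\in\ker V$ with $c_l$ supported on $A(x)$. All terms of $u_k^\dagger\Delta u_k$ vanish. Since $\Delta$ is a positive semidefinite form on $\ker V$, it follows that $u_l^\dagger\Delta u_k=0$ for every $l$. For $l\in K$ this expression equals $\Delta_{lk}$. Also $\Delta_{kk}=0$, so maximality gives $k\in K$.

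Now let $X_0=\{x:A(x)\subseteq K\}$. This set contains $x_0$, and it is $\Gamma$-invariant by $(*)$. Continuity of the $\alpha_i$ gives $A(x)\subseteq A(x')$ for all $x'$ close enough to $x$, so the complement of $X_0$ is open. The set $X_0$ is open too. Indeed, let $x\in X_0$, let $x'$ be that close to $x$, and fix $\gamma\neq1$. All elements between $A(\gamma x')$ and $A(x)$ are measured, so $(*)$ gives $\gamma x'\in X_0$, and hence $x'\in X_0$. Since $X/\Gamma$ is connected, $X_0=X$. Every level lies in a window, so $\Delta=0$.

The last assertion follows because $\Delta=\sigma-\rho$ satisfies Eq.~\eqref{cone} for any state $\sigma$.\done

In an $r$-dense orbit pattern, every window of Eq.~\eqref{windows} contains at least $r$ levels. The rank assumption then holds whenever all $r\times r$ minors of $V$ are nonzero. This proves the ``if'' direction of Theorem~1. It also locates the failure set: a state can fail only if it loses rank on an entire window.

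\section{Failure of strict completeness}\label{sec:nec}
We now turn a code into a pair of states with the same record. Leading eigenvectors of the code states give a low-rank state whose measured coherences are small. Smallness alone does not guarantee a second positive completion, since a row may contain arbitrarily many measured elements. We therefore construct the second state explicitly. Below, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\stmt{Proposition 2} Let $\varrho$ be an $r$-level code, and let $\delta>0$ satisfy $\|\varrho(x)-\varrho(y)\|_2\leq\delta$ whenever $\dist(x,y)<\epsilon$. Suppose that
\begin{equation}
\theta\equiv8(m-1)r^3\delta\leq1 .
\end{equation}
Then, for any labels, the orbit pattern gives the same record to a state $\rho$ of rank at most $r$ and a state $\sigma>(1-\theta)I/d$. If $d>r$, the pattern is not rank-$r$ strictly-complete.

\pf Write $c_i^\gamma=\varrho(\gamma x_i)$. Let $v_i$ be a unit eigenvector of $c_i^1$ for its largest eigenvalue $\lambda_i\geq1/r$. Then $c_i^\gamma v_i=0$ for $\gamma\neq1$. Put $\rho_{ij}=\langle v_i,v_j\rangle/d$. We will find vectors $w_i$ with $\|w_i\|^2<\theta$ and $\langle w_i,w_j\rangle=\langle v_i,v_j\rangle$ on every edge.

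Let $E$ be the affine space of Hermitian $r\times r$ matrices of unit trace, which has dimension $r^2-1$. Let $B(c,t)$ be the closed Hilbert--Schmidt ball in $E$ with center $c$ and radius $t$. Set
\begin{equation}
\eta=(r^2-1)\delta,\qquad\kappa=\eta+\delta,\qquad s=2r\kappa=2r^3\delta .
\end{equation}
Normalize Lebesgue measure on $E$ so that a ball of radius $\eta$ has volume 1. A ball of radius $\kappa$ then has volume $(\kappa/\eta)^{r^2-1}<3$.

For $z\in E$, let $\Pi_z$ be the spectral projector of $z$ onto its eigenvalues greater than $1/(2r)$, and define
\begin{equation}
g_z=s^{1/2}\,\Pi_z+s^{-1/2}(I-\Pi_z).
\end{equation}
If $z\in B(c_i^1,\kappa)$, then $\|(z-\lambda_i)v_i\|\leq\kappa$, and so $\|(I-\Pi_z)v_i\|\leq s$. If $z\in B(c_i^\gamma,\kappa)$ with $\gamma\neq1$, then $\|zv_i\|\leq\kappa$, and so $\|\Pi_zv_i\|\leq s$. In these two cases, respectively,
\begin{equation}\label{short}
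\|g_zv_i\|^2\leq2s,\qquad\|g_z^{-1}v_i\|^2\leq2s .
\end{equation}

Applying $g_z$ to one vector and $g_z^{-1}$ to another preserves their inner product. This is a local counterpart of the separating quadric in Ref.~\cite{CG}. We combine the local rescalings using indicator functions of nested balls, a device familiar from Fourier analysis~\cite{Rudin}. Define elements of $L^2(E;\C^r)$ by
\begin{align}
a_i(z)&=\mathbf 1_{B(c_i^1,\eta)}(z)\,g_zv_i,\nonumber\\
b_i^\gamma(z)&=\mathbf 1_{B(c_i^\gamma,\kappa)}(z)\,g_z^{-1}v_i\quad(\gamma\neq1),
\end{align}
and form the orthogonal direct sum
\begin{equation}\label{w}
w_i=\frac1{\sqrt2}\bigoplus_{\gamma\neq1}\bigl(a_i+b_i^\gamma\bigr).
\end{equation}

Orthogonal density matrices on $\C^r$ are at distance at least $\sqrt{2/r}$, while
\begin{equation}\label{apart}
2\kappa+\delta\leq3r^2\delta\leq\frac3{8r}<\sqrt{2/r}.
\end{equation}
Hence $a_i$ and $b_i^\gamma$ have disjoint supports, and Eq.~\eqref{short} gives
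\begin{equation}
\|w_i\|^2<\frac{m-1}2\,(2s+6s)=\theta .
\end{equation}

Now let $ij$ be an edge, with $\dist(x_i,\beta x_j)<\epsilon$ and $\beta\neq1$. Since $\Gamma$ acts by isometries, $\|c_i^\gamma-c_j^{\gamma\beta}\|_2\leq\delta$ for all $\gamma$. By Eq.~\eqref{apart}, $B(c_i^\gamma,\kappa)$ and $B(c_j^{\gamma'},\kappa)$ are disjoint unless $\gamma'=\gamma\beta$. Only two terms therefore survive in the inner product:
\begin{equation}
\langle w_i,w_j\rangle=\tfrac12\langle a_i,b_j^\beta\rangle+\tfrac12\langle b_i^{\beta^{-1}},a_j\rangle .
\end{equation}
In each term the ball of radius $\eta$ lies inside the ball of radius $\kappa$, and the integrand on it is the constant $\langle v_i,v_j\rangle$. Thus $\langle w_i,w_j\rangle=\langle v_i,v_j\rangle$.

Define $\sigma_{ii}=1/d$ and $\sigma_{ij}=\langle w_i,w_j\rangle/d$ for $i\neq j$. This matrix has the same record as $\rho$. The matrix $d\sigma$ is a Gram matrix plus a diagonal matrix with entries $1-\|w_i\|^2>1-\theta$, which gives the stated bound.

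Finally, for every rank-$r$ state $\rho'$ close enough to $\rho$, the matrix $\rho'+\sigma-\rho$ is a state of full rank with the same record as $\rho'$. If $d>r$, it differs from $\rho'$. These $\rho'$ form a set of positive measure.\done

A code is uniformly continuous, so Proposition~2 applies for all small $\epsilon$. For $\epsilon\leq\ell$ the $m$ windows of an orbit are disjoint, and $r$-density gives $d\geq mr>r$. This completes the proof of Theorem~1.

The obstruction is specific to strict completeness, as the next statement shows.

\stmt{Proposition 3} Every $r^2$-dense orbit pattern is rank-$r$ complete.

\pf Let $\rho=V^\dagger V$ be generic, and let $\sigma=W^\dagger W$ have the same record, with $W$ also of size $r\times d$. Fix windows $A=A(x)$ and $B=A(\gamma x)$ with $\gamma\neq1$, and use subscripts to select columns. The matrix $W_A^\dagger W_B=V_A^\dagger V_B$ has rank $r$. Hence $W_B$ has a right inverse, and $W_A=gV_A$ for some $r\times r$ matrix $g$. The measured diagonal gives $v_i^\dagger(g^\dagger g-I)v_i=0$ for $i\in A$. Since $r^2$ generic matrices $v_iv_i^\dagger$ span the Hermitian matrices, $g^\dagger g=I$. So $\sigma-\rho$ vanishes on one window. Step~2 of Proposition~1, which does not involve codes, now gives $\sigma=\rho$.\done

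Proposition~1 of Ref.~\cite{BDK} states that a rank-$r$ complete EP-POVM that measures the diagonal is strictly-complete. Its proof concerns patterns reconstructed by Schur complements, and Propositions~2 and~3 show that the statement does not extend to all patterns. The analogous gap between global and universal rigidity is well known~\cite{CG,DJS}.

\section{Estimation from a noisy record}\label{sec:noise}
We stated Proposition~1 for every $\Delta$ satisfying Eq.~\eqref{cone} because this yields an error bound that is linear in the noise. Those matrices form a closed cone. Let $\|\Delta\|_{\rm rec}$ be the largest modulus of a measured element of $\Delta$. Under the hypotheses of Proposition~1, this quantity has a positive minimum on the intersection of the cone with the unit sphere. There is therefore a constant $C$ such that
\begin{equation}
\|\sigma-\rho\|_2\leq C\,\|\sigma-\rho\|_{\rm rec}
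\end{equation}
for all states $\sigma$. If each element is measured with error at most $\zeta$, any state that fits the data to within $\zeta$ is within $2C\zeta$ of $\rho$. Finding such a state is a convex problem.

The constant depends on $\rho$ and on the pattern, and we do not estimate it. Likewise, the failure set in Proposition~2 has positive measure, but we do not claim that it contains a typical random state.

\section{Evaluation of the criterion}\label{sec:examples}

\subsection{Example 1: Antipodal pairs}
Let $\Gamma=\{1,\tau\}$. The index $\ind X$ is the least $k$ for which there is a continuous map $f:X\to S^k$ with $f(\tau x)=-f(x)$. The Borsuk--Ulam theorem states that $\ind S^k=k$ for the antipodal action~\cite{Matousek}.

\stmt{Corollary 1} Let $r\geq2$. For all sufficiently small $\epsilon$, an $r$-dense orbit pattern is rank-$r$ strictly-complete if and only if
\begin{equation}\label{threshold}
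r^2\leq\ind X+1 .
\end{equation}
For the unit sphere $S^k$ with the Euclidean distance, the condition is $r^2\leq k+1$, and $\epsilon\leq(2r)^{-4}$ is small enough.

\pf The traceless Hermitian $r\times r$ matrices with $\|h\|_2=1$ form a sphere $S^{r^2-2}$. Given a code, normalizing $\varrho(x)-\varrho(\tau x)$ gives an odd map to this sphere. Conversely, this sphere has the code $\varrho(h)=h_+/\tr\,h_+$, where $h_+$ is the positive part of $h$. A code for $X$ therefore exists exactly when $\ind X\leq r^2-2$, and Theorem~1 applies.

If $k\leq r^2-2$, embed $S^k$ as a great subsphere of $S^{r^2-2}$. The map $h\mapsto h_+$ is the nearest-point projection onto a convex cone, so it is 1-Lipschitz. The quantity $\tr\,h_+$ is half the trace norm of $h$. It is at least $1/\sqrt2$ and is $(\sqrt r/2)$-Lipschitz. The code thus has Lipschitz constant at most $\sqrt2\,(1+\sqrt r/2)\leq2\sqrt r$. Proposition~2 applies with $\theta=16r^{7/2}\epsilon\leq1$.\done

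Rank two first becomes possible on $S^3$, rank three on $S^8$, and rank four on $S^{15}$. Adding labels at the same small resolution does not move these thresholds, although by Proposition~3 it makes the pattern rank-$r$ complete for arbitrarily large $r$.

The patterns can be sparse. Take a maximal set of points of $S^k$ at mutual distances at least $\epsilon/2$, and use each point $r$ times. This labeling is $r$-dense. By a comparison of volumes, each level has at most $5^{k+1}r$ neighbors. The number of bases thus stays bounded as $\epsilon\to0$ and $d\to\infty$.

These examples also show that strict completeness cannot be read off from the local structure of a pattern. Every edge satisfies $\|x_i+x_j\|<\epsilon$, so an alternating sum shows that every odd cycle is longer than $2/\epsilon$. For small $\epsilon$, the pattern and its bipartite double cover therefore have the same neighborhoods up to any prescribed radius. The first is rank-$r$ strictly-complete when $r^2\leq k+1$. The second fails already at rank two, as noted in Example~3.

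Lemma~1 and Propositions~1 and~2 hold with the same proofs for real symmetric matrices. The space $E$ is smaller, which only improves the volume estimate. Equation~\eqref{threshold} becomes $r(r+1)/2\leq\ind X+1$.

This has a consequence in statistics. The weak maximum likelihood threshold of a graph is the least rank at which a positive-measure set of covariance matrices admits a positive definite completion~\cite{GS,Bernstein}. Let $r$ be the least integer with $r(r+1)/2\geq k+2$. Then every $r$-dense pattern on $S^k$ with $\epsilon\leq(2r)^{-4}$ has threshold exactly $r$.

\subsection{Example 2: Cyclic orbits}
Let $p$ be prime, and let the $p$th roots of unity act by multiplication on $S^{2n-1}\subset\C^n$. For small $\epsilon$, fully measured blocks have size at most $p$. Rank $p$ is thus the first rank beyond the reach of the Schur complement.

\stmt{Corollary 2} For all sufficiently small $\epsilon$, a $p$-dense orbit pattern on $S^{2n-1}$ is rank-$p$ strictly-complete if and only if $n\geq p$.

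\pf A $p$-level code consists of pure states. Complex line bundles on an odd-dimensional sphere are trivial, so the code has continuous state vectors $\psi(x)$. These form an orthonormal basis along each orbit. Let $M=S^{2n-1}/\Gamma$ be the lens space, and let $F$ be the bundle on $M$ whose fiber consists of the complex functions on an orbit. Sending the indicator function of $x$ to $\psi(x)$ is a unitary trivialization of $F$, and every unitary trivialization arises in this way. So a code exists exactly when $F$ is trivial.

Fourier decomposition gives $F=\bigoplus_{j=0}^{p-1}\xi^j$. Here $\xi$ is the pullback of the tautological line bundle on $\C P^{n-1}$, and $\xi^p$ is trivial. We use three standard facts~\cite{Hatcher,Husemoller}. First, $c_1(\xi)^j$ generates $H^{2j}(M;\mathbb Z)\cong\mathbb Z/p$ for $1\leq j\leq n-1$. Second, $u=\xi-1$ satisfies $u^n=0$ in complex $K$-theory, since this holds on $\C P^{n-1}$. Third, a stably trivial complex bundle of rank $p$ over a finite complex of dimension less than $2p$ is trivial.

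If $n\geq p$, the Chern class $c_{p-1}(F)=(p-1)!\,c_1(\xi)^{p-1}$ is nonzero, so there is no code.

If $n\leq p-1$, then $u^{p-1}=0$. The relation $(1+u)^p=1$ takes the form $pu(1+uq(u))=0$ for an integer polynomial $q$. The last factor is invertible because $u$ is nilpotent, so $pu=0$. Hence
\begin{equation}
[F]=\sum_{j=0}^{p-1}(1+u)^j=\sum_{j=1}^{p}\binom pj u^{j-1}=p .
\end{equation}
Thus $F$ is stably trivial, and it is trivial because $\dim M<2p$. Theorem~1 gives both conclusions.\done

For $p=2$ this recovers the threshold $S^3$ of Example~1.

\subsection{Example 3: Patterns from arbitrary graphs}
Proposition~1 also applies outside the class of orbit patterns. Let $H$ be a connected graph with at least one edge. Replace each vertex by a group of $r$ levels, and measure the diagonal and all elements between adjacent groups. Call this pattern $H[r]$.

Let $X_H$ be the space of pairs $(a,b)$ of probability vectors on the vertices of $H$ such that every vertex in the support of $a$ is adjacent to every vertex in the support of $b$. Exchanging $a$ and $b$ is a free involution, and the orbit space is connected because $H$ is. In these terms, Lov\'asz's bound on the chromatic number reads $\chi(H)\geq\ind X_H+2$~\cite{Lovasz,Matousek}.

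\stmt{Corollary 3} Let $r\geq2$. The pattern $H[r]$ is rank-$r$ strictly-complete if $\ind X_H+2>r^2$. It is not rank-$r$ strictly-complete if $\chi(H)\leq r$.

\pf Let $\alpha_i(a,b)$ be the weight that $a$ gives to the group containing $i$. These functions form a system of windows, each with at least $r$ levels. If $\ind X_H>r^2-2$, there is no code, by the proof of Corollary~1, and Proposition~1 applies.

The second statement is the coloring argument of Gross and Sullivant~\cite{GS}, and it applies to any $r$-colorable pattern with $d>r$. Let $\sqrt d\,v_i$ be the basis vector indexed by the color of $i$. The resulting state has the same record as $I/d$, and the last step of the proof of Proposition~2 gives failure on a set of positive measure.\done

For instance, the Kneser graph joins two configurations of $k$ excitations on $n$ sites when they are disjoint, and it has $\ind X_H=n-2k$~\cite{Lovasz,Matousek}. Give each configuration $r$ internal levels. If $n\geq2k+r^2-1$, the populations and the coherences between disjoint configurations determine almost every rank-$r$ state. For $n<3k$, no three of these levels have all their mutual coherences measured.

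\section{Summary and Conclusions}\label{sec:conclusions}
We have characterized strict completeness for orbit patterns at fine resolution. Such a pattern certifies exactly the ranks below the least dimension of a continuous code that separates the points of each orbit, provided that the labels are dense enough. Counting orthogonal states accounts for the ranks below the size of a fully measured block. Topology accounts for all the others. For antipodal pairs on $S^k$, the largest certified rank is $\lfloor\sqrt{k+1}\rfloor$.

Our patterns use more bases than those of Ref.~\cite{BDK}, and we do not propose them as more economical schemes. They show that positivity can enforce uniqueness through the global shape of a pattern, and they allow this effect to be computed exactly. We have not determined the least code dimension for general cyclic actions, or the coarsest resolution at which the threshold for the sphere remains exact.

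\appendix
\section{Proof of Lemma 1}
We use a weighted form of symmetric orthogonalization~\cite{Lowdin}. The weights keep the result continuous where the rank of $Q(x)$ changes. Define $Y(x):\bigoplus_{\gamma\in\Gamma}\C^r\to\C^r$ by
\begin{equation}
Y(x)(y_\gamma)_\gamma=\sum_\gamma Q(\gamma x)^{1/2}y_\gamma .
\end{equation}
The matrix $R(x)=Y(x)Y(x)^\dagger=\sum_\gamma Q(\gamma x)$ is constant on orbits. With inverses taken on the range, $U=R^{-1/2}Y$ is the partial isometry in the polar decomposition $Y=U|Y|$. Independence of the ranges gives $\ker Y(x)=\bigoplus_\gamma\ker Q(\gamma x)$. Hence $U(x)$ is isometric on
\begin{equation}\label{range}
\ran|Y(x)|=\bigoplus_\gamma\ran Q(\gamma x).
\end{equation}
Put $Z(x)=R(x)^{-1/2}Q(x)$. If $\iota_\gamma$ is the inclusion of the summand $\gamma$, then
\begin{equation}
Z(\gamma x)=U(x)\,\iota_\gamma\,Q(\gamma x)^{1/2}.
\end{equation}
These operators are nonzero and have mutually orthogonal ranges.

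It remains to check that $Z$ is continuous. Let $x'\to x$. Since $Y$ and $|Y|$ are continuous and $\|U(x')\|\leq1$, we have $U(x')|Y(x)|\to Y(x)=U(x)|Y(x)|$. So $U(x')\to U(x)$ on the subspace in Eq.~\eqref{range}. Both terms in
\begin{align}
Z(x')-Z(x)={}&U(x')\,\iota_1\bigl[Q(x')^{1/2}-Q(x)^{1/2}\bigr]\nonumber\\
&+\bigl[U(x')-U(x)\bigr]\iota_1\,Q(x)^{1/2}
\end{align}
therefore tend to zero. Thus $\varrho=ZZ^\dagger/\tr(ZZ^\dagger)$ is an $r$-level code.\done

\end{document}
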